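# Universal Pareto sets and the limits of stability analysis for integer multi-criteria problems with algebraic data

Claude

*Autonomous unpublished manuscript*

**Abstract**

For linear multi-criteria problems with continuous variables, the existence of an efficient solution and the stability of this property are decided by two cones. We study the same questions for integer variables and input data in a real number field of degree $d$. The existence of an efficient solution is decidable iff there is one criterion or $d\le 2$. For $d\ge3$, every recursively enumerable set is a projection of the Pareto set of a problem with two criteria. For such problems it is $\Pi^1_1$-complete to determine whether solvability survives all small changes of the right-hand side in one prescribed direction. Hence no formula of arithmetic is a necessary and sufficient condition for this kind of stability, whereas such a formula exists for one criterion. The same hardness holds for mixed-integer bi-criteria problems with integer data and two uncertain parameters in the constraints.

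*AMS classification:* 90C29; 90C31; 90C10; 03D35

*Keywords:* Multi-criteria optimization; Integer programming; Stability analysis; Undecidability

## 1. Notation

Throughout, $\mathbb N$ denotes the nonnegative integers. Vectors, matrices and sets of vectors are shown in bold. The symbol $F$ denotes a subfield of $\mathbb R$ of finite degree $d$ over $\mathbb Q$. Its elements are presented to algorithms by their rational coordinates in a fixed basis. Its ring of integers $\mathcal O_F$ is dense in $\mathbb R$ when $d\ge2$. A polyhedron or a problem is *over $F$* if all its coefficients belong to $F$.

We abbreviate "recursively enumerable" to r.e. A subset of $\mathbb R$ is *effectively open* if it is the union of an r.e. family of rational open intervals. A property of finite data is *arithmetical* if it can be written as a decidable relation preceded by finitely many integer quantifiers. It is $\Sigma^0_2$ if the prefix $\exists\forall$ suffices. It is $\Pi^1_1$ if it has the form "for every real $\tau$, a condition arithmetical in $\tau$ holds". Hardness and completeness refer to computable many-one reductions [12]. The published results that we use are stated in Appendix A.

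## 2. Introduction

This paper concerns the effect of uncertain input data on problems of the form

$$(\mathbf C,\mathbf X):\quad \max\{\mathbf{Cx}:\mathbf x\in\mathbf X\},\qquad \mathbf X=\{\mathbf x\in\mathbb Z^n:\mathbf{Ax}\le\mathbf b\},\tag{1}$$

where the $L$ rows of $\mathbf C$ are the criteria. A point $\mathbf x'$ *dominates* $\mathbf x$ if $\mathbf{Cx}'\ge\mathbf{Cx}$ and $\mathbf{Cx}'\ne\mathbf{Cx}$. A feasible point is *efficient* if no feasible point dominates it, and the efficient points form the *Pareto set*. The problem is *solvable* if this set is nonempty. Following [8], a feasible problem that is not solvable is called *unbounded*.

A stability theory for (1) should answer at least three questions:

- Is the nominal problem solvable?
- For which values of an uncertain parameter is it solvable?
- Does it remain solvable, or unbounded, for all small values of that parameter?

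Kozeratska, Forbes, Goebel and Kresta [8], continuing [13], introduced perturbed cones as a tool for such a theory of mixed-integer problems. Their stated aims include necessary and sufficient conditions of stability and the description of stability domains. For continuous variables they obtained conditions in terms of the ordering cone $\mathbf K=\{\mathbf x:\mathbf{Cx}\ge\mathbf 0\}$ and the recession cone $\mathbf G=\{\mathbf x:\mathbf{Ax}\le\mathbf 0\}$. A feasible problem is unbounded iff $\mathbf C$ does not vanish on $\mathbf K\cap\mathbf G$. A strictly feasible problem stays solvable under all small changes of the data iff $\mathbf K\cap\mathbf G=\{\mathbf 0\}$.

Perturbed data need not be rational. It is well known that integer problems then behave differently [10].

**Example 1.** The problem $\max\{x_1-\sqrt2x_2: x_1-\sqrt2x_2\le\tau,\ \mathbf x\in\mathbb Z^2\}$ has the same cones for every $\tau$. It is solvable iff $\tau\in\mathbb Z+\sqrt2\,\mathbb Z$.

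The example suggests that the cone conditions might be repaired by adding number-theoretic conditions on the data. We show how far this is possible. The regularization in [8] moves the data along a line, and we consider an arbitrary line

$$(\mathbf C+\tau\mathbf C',\ \mathbf A+\tau\mathbf A',\ \mathbf b+\tau\mathbf b'),\qquad\tau\in\mathbb R,\tag{2}$$

with all six arrays over $F$. Problem (1) is *stable solvable in the direction* $(\mathbf C',\mathbf A',\mathbf b')$ if the problem with data (2) is solvable for all $\tau$ in a neighborhood of $0$. *Stable unboundedness in a direction* is defined in the same way.

Fix $F$ and $L$. The main results are as follows.

- Solvability of (1) is decidable iff $L=1$ or $d\le2$ (Theorem 7).
- If $L\ge2$ and $d\ge3$, the sets of $\tau$ on which families (2) are solvable are, up to algebraic values of $\tau$, exactly the effectively open sets (Theorems 8 and 9).
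- If $L\ge2$ and $d\ge3$, stable solvability in a direction is $\Pi^1_1$-complete. This holds even when $\mathbf C$ and $\mathbf A$ are fixed, two entries of $\mathbf b$ are perturbed, and every perturbed problem is feasible. For $L=1$ the property is arithmetical (Theorem 10).
- If $L\ge2$ and $d\ge3$, stable unboundedness in a direction is $\Sigma^0_2$-complete (Theorem 11).
- The $\Pi^1_1$-hardness persists for integer data if continuous variables and two uncertain parameters in the constraints are allowed (Theorem 12).

The third result says more than that no algorithm exists. It excludes every criterion that quantifies, any finite number of times, over integer points, rational or algebraic perturbations, or other finite certificates.

Stability and regularization of integer vector problems are studied in [2], and algorithms for rational data in fixed dimension are given in [1]. Khachiyan and Porkolab [7] showed that integer feasibility with algebraic data is decidable. Hieronymi [3] proved that linear arithmetic over a real quadratic field is decidable, while the corresponding theories for fields of higher degree are undecidable [5].

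The closest earlier result is due to Hieronymi, Nguyen and Pak [4]. They proved undecidability, for $d\ge3$, of Boolean combinations of linear inequalities under four alternating blocks of integer quantifiers. Solvability is a much more restricted statement. It has two blocks, both ranging over the same polyhedron, and for $L=2$ a point is compared with its competitors through only two numbers. The central step of this paper, Theorem 2, shows that two numbers can force a competitor to reproduce an integer vector of any prescribed length.

**Remark 1.** It matters that the perturbations are structured. Suppose that all entries vary independently and that some integer point satisfies $\mathbf{Ax}<\mathbf b$. Then the criterion $\mathbf K\cap\mathbf G=\{\mathbf 0\}$ of [8] remains valid, by essentially the proof given there. The condition is open, and it makes every set $\{\mathbf x\in\mathbf X:\mathbf{Cx}\ge\mathbf{Cx}^0\}$ finite. If it fails, an arbitrarily small perturbation makes the open cone $\{\mathbf{Cx}>\mathbf 0,\ \mathbf{Ax}<\mathbf 0\}$ nonempty, and this cone then contains an integer vector.

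The next section introduces polyhedral norms attached to $F$. The fourth section uses them to construct Pareto sets with prescribed projections. The fifth section contains the applications to unboundedness and stability.

## 3. Preliminaries

In this section and the next, $d\ge3$. Let $\sigma_1=\mathrm{id},\sigma_2,\dots,\sigma_d$ be the embeddings of $F$ in $\mathbb C$. Let $E$ be the field generated by their images, $\mathcal O$ its ring of integers, and $\Gamma$ its Galois group over $\mathbb Q$. The sets

$$\Gamma_a=\{g\in\Gamma:g\sigma_a=\sigma_1\},\qquad a=1,\dots,d,$$

are the cosets $Hg_a$ of $H=\Gamma_1=\mathrm{Gal}(E/F)$. For $\xi\in\mathcal O$ and $u\in\mathcal O_F$ we write

$$\operatorname{Tr}\xi=\sum_{h\in H}h\xi\in\mathcal O_F,\qquad \operatorname{tr}u=\sum_{a=1}^d\sigma_au\in\mathbb Z.$$

Choose a basis $(e_j)$ of $E$ over $F$ inside $\mathcal O$, and put

$$\|\xi\|_a=\max_j|\operatorname{Tr}(e_j\,g_a\xi)|\in\mathcal O_F,\qquad V(\xi)=\prod_{a=1}^d\|\xi\|_a .$$

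The matrix $(he_j)_{h,j}$ is nonsingular. Therefore, after multiplying the $e_j$ by a large integer, there is an integer $\kappa\ge1$ such that

$$\max_{g\in\Gamma_a}|g\xi|\le\|\xi\|_a\le\kappa\max_{g\in\Gamma_a}|g\xi|.\tag{3}$$

Right multiplication by an element of $\Gamma$ permutes the cosets, so (3) gives

$$\|\xi\eta\|_a\le\kappa\|\xi\|_a\|\eta\|_a,\qquad V(g\xi)\le\kappa^dV(\xi)\quad(g\in\Gamma).\tag{4}$$

A variable ranging over $\mathcal O$ or $\mathcal O_F$ stands for its integer coordinates in a fixed $\mathbb Z$-basis. Each $\|\xi\|_a$ is a maximum of finitely many linear forms over $F$ in these coordinates. An upper bound on a sum or a maximum of such norms is therefore a finite system of linear inequalities over $F$.

Proposition 1 collects standard facts from the geometry of numbers.

**Proposition 1.** *The following statements hold.*

(i) *If $\xi\in\mathcal O\setminus\{0\}$, then $V(\xi)\ge1$.*

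(ii) *If $\xi\equiv\xi'\pmod q$, $\|\xi\|_a,\|\xi'\|_a\le s_a$ for all $a$, and $\prod_a s_a<(q/2)^d$, then $\xi=\xi'$.*

(iii) *There is an integer $\mu\ge1$ such that, whenever $s_a>0$ and $\prod_as_a\ge\mu$, some $\xi\in\mathcal O\setminus\{0\}$ satisfies $\|\xi\|_a\le s_a$ for all $a$.*

(iv) *For $\varepsilon>0$, let $R(\varepsilon)$ be the set of integers $r\ge1$ for which some unit $u$ of $\mathcal O_F$ satisfies*

$$|2^{-(d-1)r}u-1|<\varepsilon,\qquad|2^r\sigma_au-1|<\varepsilon\quad(a\ge2).\tag{5}$$

*Then $R(\varepsilon)$ is infinite and has bounded gaps.*

**Proof.** For (i), $\prod_{g}g\xi$ is a nonzero integer of modulus at most $V(\xi)^{|H|}$. For (ii), apply (i) to $(\xi-\xi')/q$.

Item (iii) is Theorem A.1, applied to the $d|H|$ forms defining the norms. These forms are independent, since their matrix is obtained from the nonsingular matrix of all embeddings of an integral basis of $\mathcal O$ by a nonsingular transformation on each coset.

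For (iv), let $z\in F\otimes\mathbb R$ have the coordinates $(2^{d-1},\frac12,\dots,\frac12)$, and consider it in the compact group of Theorem A.2. For any open neighborhood $U$ of the identity, finitely many translates $z^jU$ cover the closure of $\{z^r:r\in\mathbb Z\}$. Hence every integer is within a bounded distance of an $r$ with $z^r\in U$. For small $U$, this inclusion gives (5). □

## 4. Properties of Pareto sets

The construction rests on three properties, which are summarized here and proved below.

1. The traces of elements with bounded $V(\xi)$ are dense in a half-line, and the individual norms of these elements can be controlled (Section 4.1).
2. One integer and one upper bound can single out a solution of a linear system in which $k$ variables have arbitrary prescribed values (Section 4.2).
3. The absence of nonzero lattice points from certain boxes can certify any Diophantine relation (Section 4.3).

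Section 4.4 combines them in a problem with two criteria.

### 4.1. Elements with prescribed trace

**Theorem 1.** *After a suitable renumbering of $\sigma_2,\dots,\sigma_d$, there is an integer $c\ge1$ with the following property. For every integer $N\ge c$ and every nonempty open interval $I\subseteq(N,N+1)$, there are arbitrarily large real $M$ for which some $\xi\in\mathcal O$ satisfies*

$$\operatorname{Tr}\xi\in I,\qquad\|\xi\|_2\le M,\qquad\|\xi\|_3\le\frac{c}{MN^{d-2}},\qquad\|\xi\|_a\le cN\quad(a\ne2,3).\tag{6}$$

*In particular, $V(\xi)\le c^{d-1}$.*

**Proof.** We first find units whose traces approach every point of an interval. Take units $u_k$ satisfying (5) with $r\to\infty$ and $\varepsilon\to0$. Using the principal logarithm, put

$$\delta_k=\max_{i,j\ge2}|\operatorname{Log}(\sigma_iu_k/\sigma_ju_k)|.$$

Then $\delta_k\to0$. Moreover, $\delta_k>0$ for large $k$. Otherwise the characteristic polynomial of $u_k$ would have one simple root and one root of multiplicity $d-1\ge2$, which is impossible for a power of an irreducible polynomial.

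Pass to a subsequence and renumber so that the maximum is attained at $(i,j)=(2,3)$. Put

$$v_k=\sigma_2u_k/\sigma_3u_k\in\mathcal O,\qquad P_k=|u_k/\sigma_2u_k|\to\infty.$$

By the definition of $\delta_k$, we have $|gv_k|\le e^{\delta_k}P_k$ on $\Gamma_2$, $|gv_k|\le e^{\delta_k}/P_k$ on $\Gamma_3$, and $|\operatorname{Log}gv_k|\le\delta_k$ for all other $g$. Along a further subsequence, $\delta_k^{-1}\operatorname{Log}hv_k\to D_h$ for each $h\in H$, where $|D_h|\le1$ and $|D_{\mathrm{id}}|=1$.

For $s\in(0,1]$, let $v_k(s)$ and $P_k(s)$ be the powers of $v_k$ and $P_k$ with exponent $\lfloor s/\delta_k\rfloor$. Then $P_k(s)\to\infty$, and $hv_k(s)\to e^{sD_h}$ for $h\in H$. Also,

$$|gv_k(s)|\le\begin{cases}3P_k(s),&g\in\Gamma_2,\\3/P_k(s),&g\in\Gamma_3,\\3,&\text{otherwise.}\end{cases}\tag{7}$$

The function $\psi(s)=\sum_{h\in H}e^{sD_h}$ is real on $(0,1]$, being a limit of traces. It is analytic and $\psi(0)>0$. It is not constant, because $D_{\mathrm{id}}\ne0$ and exponentials with distinct exponents are linearly independent. Hence there are $s',s''\in(0,1]$ and numbers $\gamma_1,\gamma_2$ with

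$$0<\psi(s')<\gamma_1<\gamma_2<\psi(s'').$$

We now rescale this interval. For $\varepsilon\le\frac12$ and $r\in R(\varepsilon)$, take $u$ as in (5) and put $w=1/\sigma_3u\in\mathcal O$. Then

$$|2^{-r}gw-1|\le2\varepsilon\quad(g\notin\Gamma_3),\qquad|gw|\le2\cdot2^{-(d-1)r}\quad(g\in\Gamma_3).\tag{8}$$

The function

$$\psi_w(s)=\sum_{h\in H}2^{-r}(hw)e^{sD_h}=\lim_k2^{-r}\operatorname{Tr}(wv_k(s))$$

is real and continuous on $(0,1]$, and it differs from $\psi$ by at most $6|H|\varepsilon$. Fix $\varepsilon$ so small that $\psi_w(s')<\gamma_1$ and $\psi_w(s'')>\gamma_2$ for every such $w$.

Put $J=(1+\gamma_2)/(\gamma_2/\gamma_1-1)$. By Proposition 1(iv), there is a constant $J'$ such that every sufficiently large $N$ admits an $r\in R(\varepsilon)$ with $J\le N/2^r\le J'$. For $j=\lfloor N/(2^r\gamma_1)\rfloor$ we obtain

$$j2^r\gamma_1\le N,\qquad j2^r\gamma_2\ge N\gamma_2/\gamma_1-2^r\gamma_2\ge N+2^r.$$

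Thus $j2^r\psi_w(s)\in I$ for some $s$ between $s'$ and $s''$. For all large $k$, the element $\xi=jwv_k(s)$ has its trace in $I$.

Since $j\le J'/\gamma_1$, relations (3), (7) and (8) give

$$\|\xi\|_2\le c_0NP_k(s),\qquad\|\xi\|_3\le\frac{c_0}{N^{d-1}P_k(s)},\qquad\|\xi\|_a\le c_0N\quad(a\ne2,3),$$

with $c_0$ independent of $N$, $I$ and $k$. Take $M=c_0NP_k(s)$ and a sufficiently large $c$. □

The numbering and the constant $c$ are fixed from now on.

### 4.2. Encoding a vector by two numbers

Fix $k\ge1$. Consider variables $\mathbf x\in\mathbb Z^k$, $m_1,\dots,m_{k+1}\in\mathbb Z$, $u_1,\dots,u_k\in\mathcal O_F$ and $\xi_1,\dots,\xi_k\in\mathcal O$. We use the abbreviations

$$\alpha_i=\max_{a\ge2}\|u_i\|_a,\qquad\beta_i=\|\xi_i\|_3.$$

For $i=1,\dots,k$, impose the constraints

$$0\le u_i\le m_i,\qquad\|\xi_i\|_2\le m_i,\qquad\|\xi_i\|_a\le m_i-u_i\quad(a\ne2,3),\tag{9}$$

$$m_{i+1}\ge1,\qquad0\le\operatorname{Tr}\xi_i-m_{i+1}\le\tfrac12,\tag{10}$$

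$$x_i=m_i-\operatorname{tr}u_i-(c+1)m_{i+1},\tag{11}$$

$$\alpha_{i+1}+\beta_{i+1}\le\operatorname{Tr}\xi_i-m_{i+1}\qquad(\text{if }i<k).\tag{12}$$

This is a linear system over $F$. By (10), every solution has $\xi_i\ne0$ and hence $\beta_i>0$.

The system is to be read in stages. The integer $m_i$ and a bound on $\alpha_i+\beta_i$ identify $u_i$ and $\xi_i$ within their residue classes, and these yield $x_i$. The integer and fractional parts of $\operatorname{Tr}\xi_i$ then supply the integer and the bound for the next stage.

**Theorem 2 (Encoding property).** *There is an integer $q\ge2$, depending only on $F$, with the following property. Every $\mathbf x\in\mathbb Z^k$ extends to a solution of (9)–(12) that has $\alpha_1+2\beta_1<\frac12$ and coincides with every solution (marked by primes) for which*

$$m_1'=m_1,\qquad\alpha_1'+\beta_1'\le\alpha_1+2\beta_1,\qquad u_i'\equiv u_i,\quad\xi_i'\equiv\xi_i\pmod q\quad(i=1,\dots,k).\tag{13}$$

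**Proof.** *(Construction)* By Proposition 1(iv) with $\varepsilon=\frac12$ and by (3), there is a constant $c_1$ such that every sufficiently large $M$ admits a $u\in\mathcal O_F$ with

$$M\le u\le c_1M,\qquad\max_{a\ge2}\|u\|_a\le c_1M^{-1/(d-1)}.\tag{14}$$

Put $N_0=c+1+\max_i|x_i|$ and $m_{k+1}=N_0$. We treat $i=k,k-1,\dots,1$ in turn, maintaining $m_i\ge N_0$ and $\alpha_i+2\beta_i<\frac12$.

At step $i$, let $N=m_{i+1}$ and

$$I=\begin{cases}(N,\ N+\frac12),&i=k,\\(N+\alpha_{i+1}+\beta_{i+1},\ N+\alpha_{i+1}+2\beta_{i+1}),&i<k.\end{cases}$$

Choose $\xi_i$ and a large $M$ by Theorem 1. Choose $u_i$ by (14), and define $m_i$ by (11). Constraints (10) and (12) hold by the choice of $I$.

For large $M$ we have $|\operatorname{tr}u_i-u_i|\le1$. Since $N\ge|x_i|+1$, it follows that

$$cN\le m_i-u_i\le(c+2)N.\tag{15}$$

Together with (6) and (14), this proves (9). Finally, $\beta_i\le c/M$ and $1/(d-1)<1$. Hence, for $M$ large enough,

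$$N_0\le m_i\le2c_1M,\qquad\alpha_i+2\beta_i\le2c_1M^{-1/(d-1)}<\tfrac12.\tag{16}$$

*(Uniqueness)* Choose $q$ such that

$$(q/2)^d>\max\{\kappa(2c_1)^d,\ 4cc_1(c+2)^{d-2}\}.$$

Consider a solution satisfying (13). Suppose inductively that

$$m_i'=m_i,\qquad\alpha_i'+\beta_i'\le\alpha_i+2\beta_i,\tag{17}$$

and let $N,M$ be the numbers used at step $i$.

By (9), (16) and (17), both $u_i$ and $u_i'$ have first norm at most $2\kappa c_1M$ and all other norms at most $2c_1M^{-1/(d-1)}$. The product of these bounds is $\kappa(2c_1)^d$, so Proposition 1(ii) gives $u_i'=u_i$.

Consequently $\alpha_i'=\alpha_i$, and (17) gives $\beta_i'\le2\beta_i$. By (6), (9), (15) and (16), the norms of both $\xi_i$ and $\xi_i'$ are bounded by

$$2c_1M\quad(a=2),\qquad\frac{2c}{MN^{d-2}}\quad(a=3),\qquad(c+2)N\quad(a\ne2,3).$$

The product of these bounds is $4cc_1(c+2)^{d-2}$, so $\xi_i'=\xi_i$.

Now (10) gives $m_{i+1}'=m_{i+1}$, and (11) gives $x_i'=x_i$. If $i<k$, then (12) and the choice of $I$ give

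$$\alpha_{i+1}'+\beta_{i+1}'\le\operatorname{Tr}\xi_i-m_{i+1}<\alpha_{i+1}+2\beta_{i+1}.$$

Thus (17) holds for $i+1$. □

### 4.3. Rigid points

**Definition 1.** Let $\mathbf Q\subseteq\mathbb R^k\times\mathbb R^l$ be a polyhedron over $F$ that is *symmetric*, i.e., invariant under $(\mathbf x,\mathbf y)\mapsto(\mathbf x,-\mathbf y)$. A point $\mathbf x\in\mathbb Z^k$ is *rigid* if

$$\{\mathbf y\in\mathbb Z^l:(\mathbf x,\mathbf y)\in\mathbf Q\}=\{\mathbf 0\}.$$

A relation among integer variables is *representable* if it is a coordinate projection of the set of rigid points of such a polyhedron.

Linear inequalities over $F$ are representable. Representable relations are closed under existential quantification. They are also closed under conjunction, by using a separate block of $\mathbf y$-variables for each relation. Any condition on residues modulo a fixed integer is representable, since one of finitely many residue vectors can be selected by binary variables.

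Call a triple $(s_1,s_2,s_3)$ of nonnegative numbers *thin* if $0$ is the only $\omega\in\mathcal O$ with $\|\omega\|_a\le s_a$ for $a\le3$ and $\|\omega\|_a\le1$ for $a>3$. By Proposition 1,

$$s_1s_2s_3<1\ \Longrightarrow\ (s_1,s_2,s_3)\text{ is thin}\ \Longrightarrow\ s_1s_2s_3<\mu.\tag{18}$$

Thinness of a triple of affine forms over $F$ is representable, with $\omega$ in the role of $\mathbf y$. An entry may also be a positive rational multiple of a norm $\|\xi\|_a$. Indeed, thinness is preserved when entries decrease, so the norm can be replaced by a new variable $s\in\mathcal O_F$ with $s\ge\|\xi\|_a$.

Relation (18) controls a product only up to a constant factor. The next theorem uses a congruence to remove this error.

**Theorem 3.** *For every $B\ge1$ there is a representable set $\mathbf M\subseteq\{(\xi,\eta,\xi\eta):\xi,\eta\in\mathcal O\}$ that contains all such triples with $\xi,\eta\ne0$ and $V(\xi),V(\eta)\le B$.*

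**Proof.** Choose positive integers $\lambda$ and $q_0$ with $\lambda^d\ge\mu B^2$ and $q_0>4\kappa\lambda\mu$. Let $\mathbf M$ consist of the triples $(\xi,\eta,\zeta)$ for which there is an $\omega\in\mathcal O$ such that

$$\zeta\equiv\xi\eta,\qquad\omega\not\equiv0\pmod{q_0},$$

and, for every $a$, the two triples

$$\Big(\|\xi\|_a,\ \|\eta\|_a,\ \frac{\|\omega\|_a}{2\lambda}\Big),\qquad\Big(\|\zeta\|_a,\ \frac1\kappa,\ \frac{\|\omega\|_a}{2\lambda}\Big)$$

are thin. This set is representable.

Let $(\xi,\eta,\zeta)\in\mathbf M$. By (3) and (18), all conjugates of $\xi\eta\omega$ and $\zeta\omega$ have modulus less than $2\kappa\lambda\mu$. Hence all conjugates of the algebraic integer $(\zeta-\xi\eta)\omega/q_0$ have modulus less than $1$, and it is zero. Since $\omega\ne0$, we obtain $\zeta=\xi\eta$.

Conversely, let $\xi,\eta\ne0$, $V(\xi),V(\eta)\le B$ and $\zeta=\xi\eta$. Proposition 1(iii) gives an $\omega\ne0$ with $\|\omega\|_a\le\lambda/(\|\xi\|_a\|\eta\|_a)$ for all $a$. Dividing $\omega$ by a power of $q_0$, we may assume that $\omega\not\equiv0\pmod{q_0}$. By (4), each of the above triples has product at most $\frac12$, and is therefore thin. □

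Since the traces of the elements covered by Theorem 3 approximate all large integers, we can pass to ordinary multiplication. Let $\operatorname{pr}$ denote projection onto the first $p$ coordinates.

**Theorem 4.** *For every r.e. set $\mathbf W\subseteq\mathbb Z^p$ there is a symmetric polyhedron $\mathbf Q\subseteq\mathbb R^k\times\mathbb R^l$ over $F$, with $l\ge1$, such that*

$$\operatorname{pr}\{\mathbf x:\mathbf x\text{ is rigid}\}=\mathbf W,\qquad\operatorname{pr}\{\mathbf x\in\mathbb Z^k:(\mathbf x,\mathbf 0)\in\mathbf Q\}=\mathbb Z^p.$$

**Proof.** Take $\mathbf M$ from Theorem 3 with $B=\kappa^dc^{d-1}$. Let $x\ge c$ and $x'$ be integers. We claim that $x'=x^2$ iff there are $\xi$ and $\zeta_h$ $(h\in H)$ in $\mathcal O$ such that, with $T=\operatorname{Tr}\xi$,

$$(\xi,h\xi,\zeta_h)\in\mathbf M\ \ (h\in H),\qquad(T-x,\ T+x,\ 2\mu)\text{ is thin},\qquad\Big|\sum_{h}\operatorname{Tr}\zeta_h-x'\Big|\le\tfrac12.$$

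The first condition gives $\sum_h\operatorname{Tr}\zeta_h=T^2$, and the second gives $0\le T^2-x^2<\frac12$. The third then forces $x'=x^2$. Conversely, Theorem 1 gives a $\xi$ with $V(\xi)\le c^{d-1}$ and with $T>x$ so close to $x$ that $2\mu(T^2-x^2)<1$. By (4) and (18), all three conditions hold for $\zeta_h=\xi\cdot h\xi$ and $x'=x^2$. This proves the claim.

The identity $(x+c)^2=x^2+2cx+c^2$ now shows that squaring is representable on $\mathbb N$. Polarization gives multiplication on $\mathbb N$, and taking differences gives it on $\mathbb Z$. By Theorem A.3, every r.e. set is representable.

Apply this to the set of $(\mathbf w,x_0)\in\mathbb Z^p\times\{0,1\}$ such that $\mathbf w\in\mathbf W$ or $x_0=1$. To the resulting polyhedron add a new $\mathbf y$-variable $y_0$, with $|y_0|\le x_0$. This destroys the rigidity of exactly those rigid points that have $x_0=1$, and these still satisfy $(\mathbf x,\mathbf 0)\in\mathbf Q$. Both equalities follow. □

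### 4.4. Problems with two criteria

We now let a point improve its second criterion slightly whenever its vector $\mathbf x$ is not rigid. The best such improvement is never attained. The encoding property prevents a competitor from gaining it by changing $\mathbf x$.

**Theorem 5 (Universality).** *Let $d\ge3$ and let $\mathbf W\subseteq\mathbb Z^p$ be r.e. There is a problem (1) over $F$ with two criteria, whose sum is nonpositive on $\mathbf X$, such that:*

(i) $\operatorname{pr}\mathbf X=\mathbb Z^p$;

(ii) *every $\mathbf w\in\mathbf W$ is the projection of an efficient point;*

(iii) *every feasible point whose projection is not in $\mathbf W$ is dominated by a feasible point with the same projection.*

*In particular, the Pareto set projects onto $\mathbf W$.*

**Proof.** Take $\mathbf Q$ from Theorem 4 and $q$ from Theorem 2. We start with the variables and constraints (9)–(12), listing $\mathbf x$ first.

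Let $v_1,\dots,v_J$ be the integer coordinates of all the $u_i$ and $\xi_i$. Introduce integers $\bar v_j,\rho_j$ with $v_j=q\bar v_j+\rho_j$ and $0\le\rho_j\le q-1$, and put

$$\nu=q^Jm_1+\sum_{j=1}^Jq^{j-1}\rho_j.$$

The integer $\nu$ determines $m_1$ and the residues modulo $q$ of all the $u_i$ and $\xi_i$.

Next introduce $\mathbf y^1,\dots,\mathbf y^l\in\mathbb Z^l$, $z\in\{0,1\}$ and $\varphi_0\in\mathcal O_F$. Put $\varphi=\varphi_0+z/2$, and impose

$$(\mathbf x,\mathbf y^j)\in\mathbf Q\quad(j=1,\dots,l),\qquad z\le\sum_{j=1}^ly^j_j,\tag{19}$$

$$\beta_1\le1,\qquad\alpha_1+\beta_1\le\varphi,\qquad\alpha_1+2\beta_1\le\varphi+z.\tag{20}$$

The two criteria are

$$\nu\qquad\text{and}\qquad-\nu-\varphi.$$

Their sum is $-\varphi\le0$.

For item (i), let $(\mathbf x,\mathbf 0)\in\mathbf Q$. Extend $\mathbf x$ as in Theorem 2, and set

$$\mathbf y^j=\mathbf 0,\qquad z=0,\qquad\varphi=\alpha_1+2\beta_1<\tfrac12.$$

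This point is feasible, so (i) follows from Theorem 4.

For item (ii), we show that the same point is efficient when $\mathbf x$ is rigid. Suppose a feasible point, marked by primes, has $\nu'\ge\nu$ and $\nu'+\varphi'\le\nu+\varphi$. Since $\varphi'\ge0$ and $\varphi<\frac12$, we obtain $\nu'=\nu$ and $\varphi'\le\varphi$. By (20), all the conditions (13) hold, so the two points agree in all the variables of (9)–(12). In particular, $\mathbf x'=\mathbf x$. Rigidity and (19) now force $z'=0$, and (20) gives $\varphi'\ge\varphi$. Thus neither criterion is improved.

For item (iii), take a feasible point whose projection is not in $\mathbf W$. Its vector $\mathbf x$ is not rigid. The set of integer $\mathbf y$ with $(\mathbf x,\mathbf y)\in\mathbf Q$ is nonempty and symmetric, so it contains a vector $\mathbf y$ with $y_j\ge1$ for some $j$.

We have $\varphi>\alpha_1+\beta_1$. For $z=0$ this holds because $\beta_1>0$. For $z=1$ it holds because $\alpha_1+\beta_1\in\mathcal O_F$ and $\varphi\notin\mathcal O_F$.

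Now set $\mathbf y^j=\mathbf y$, set the other $\mathbf y^i$ to zero, and set $z=1$. By density, we can replace $\varphi$ by a number from $\frac12+\mathcal O_F$ in the interval $(\alpha_1+\beta_1,\varphi)$. Since $\beta_1\le1$, the new point is feasible. It has the same $\mathbf x$, the same first criterion, and a larger second criterion. □

**Corollary 1.** *For every nonempty $\mathbf Z\subseteq\mathbb Z^p$, the problem of Theorem 5, restricted to the points with projection in $\mathbf Z$, is feasible. It is solvable iff $\mathbf Z\cap\mathbf W\ne\emptyset$.*

Adding zero criteria extends both statements to every $L\ge2$.

## 5. Unboundedness and stability

In this section $d$ is again arbitrary.

### 5.1. Decidability of solvability

We begin with one criterion. The argument is the familiar reduction of dimension by Kronecker's theorem (compare [7]). We include it because we need to know which operations it uses.

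**Theorem 6.** *There is an algorithm that, given a polyhedron $\mathbf P\subseteq\mathbb R^n$ and an affine function $f$, computes the supremum of $f$ on $\mathbf P\cap\mathbb Z^n$ (possibly $\pm\infty$) and decides whether it is attained. It uses only field operations, comparisons, and the computation of the $\mathbb Q$-linear relations among finitely many elements of the coefficient field.*

**Proof.** We use induction on $n$. The cases $n=0$ and $\mathbf P=\emptyset$ are trivial. Call $\mathbf P$ *wide* if it has an interior point and no nonzero integer linear form vanishes on its recession cone $\mathbf G$. This can be tested with the permitted operations.

Suppose $\mathbf P$ is not wide. An integer form that vanishes on $\mathbf G$ is bounded on $\mathbf P$. If instead $\mathbf P$ lies in a hyperplane, expanding the coefficients of its equation in a $\mathbb Q$-basis gives a rational hyperplane containing $\mathbf P\cap\mathbb Z^n$. In both cases the integer points lie in finitely many computable rational hyperplanes. The integer points of each hyperplane, if any, are parametrized by $\mathbb Z^{n-1}$, and induction applies.

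Suppose $\mathbf P$ is wide. The closure of the image of $\mathbf G$ in $\mathbb R^n/\mathbb Z^n$ is a closed subsemigroup of a compact group, hence a subgroup. If it were proper, a nonzero integer form would take only integer values on the cone $\mathbf G$, and so would vanish on it. Therefore, for each open ball $\mathbf B\subseteq\mathbf P$, the set $\mathbf B+\mathbf G\subseteq\mathbf P$ contains an integer point.

Find a feasible point $\mathbf x^0$ by enumeration, and pass to $\mathbf P'=\mathbf P\cap\{f\ge f(\mathbf x^0)\}$. If $\mathbf P'$ is not wide, the first case applies. If it is wide, $f$ is nondecreasing along its recession directions, and the ball argument shows that the required supremum equals $\sup_{\mathbf P'}f$. When this value is finite and $f$ is not constant, the optimal face is not wide, so the first case decides attainment. □

A feasible point $\mathbf x^0$ of (1) is efficient iff it maximizes the sum of the criteria on $\{\mathbf x\in\mathbf X:\mathbf{Cx}\ge\mathbf{Cx}^0\}$. Thus, with the same operations, feasibility is decidable and solvability is semidecidable for every $L$.

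**Theorem 7 (Condition of decidability).** *Fix $F$ and $L$. Solvability of problems (1) over $F$ with $L$ criteria is decidable iff $L=1$ or $d\le2$. In all other cases it is r.e.-complete, even for feasible problems with fixed matrices $\mathbf C$ and $\mathbf A$.*

**Proof.** *(Sufficiency)* For $L=1$, use Theorem 6. For $d\le2$, solvability is a first-order sentence in a structure covered by Theorem A.4.

*(Necessity)* Let $L\ge2$ and $d\ge3$. Apply Corollary 1 to an r.e.-complete set $\mathbf W\subseteq\mathbb Z$, adding the constraint $x_1=t$. The problem is feasible, and it is solvable iff $t\in\mathbf W$. Only $\mathbf b$ depends on $t$. □

### 5.2. Stable and unstable solvability

The *solvability domain* of a family (2) is the set of $\tau$ for which the problem is solvable. The next two theorems describe these domains.

**Theorem 8.** *The solvability domain of a family (2) over $F$ agrees with an effectively open set at all transcendental $\tau$. The statement "the problem is solvable for some $|\tau|<1/j$" is r.e. in the data and the positive integer $j$. The same holds with "not unbounded" in place of "solvable" and, if $L=1$, with "not solvable".*

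**Proof.** Each of these properties is semidecided by an algorithm using the operations of Theorem 6. For algebraic $\tau$, this algorithm can be run in the number field $F(\tau)$, uniformly in $\tau$.

For transcendental $\tau$, the field $F(\tau)$ is a field of rational functions. Its arithmetic and its $\mathbb Q$-linear relations do not depend on the value of $\tau$. That value enters only through the signs of nonzero polynomials over $F$.

Given a rational open interval, run the algorithm using the sign of each such polynomial on the interval, and abandon the run if the polynomial has a root there. The intervals with an accepting run form an r.e. family. A terminating run involves finitely many polynomials, so a transcendental $\tau$ has the property iff it lies in one of these intervals.

Every open interval contains transcendental numbers. The second assertion therefore follows by searching simultaneously through the accepted intervals and the algebraic numbers. □

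**Theorem 9.** *Let $d\ge3$ and $L\ge2$. Let $\mathcal J_t$, $t\in\mathbb N$, be uniformly r.e. families of closed intervals with endpoints in $\mathcal O_F$. There are fixed $\mathbf C,\mathbf A,\mathbf b^0,\mathbf b^1,\mathbf b'$ over $F$, where $\mathbf b'$ has two nonzero entries, such that the problem with data*

$$(\mathbf C,\ \mathbf A,\ \mathbf b^0+t\mathbf b^1+\tau\mathbf b')\tag{21}$$

*is feasible for all $t\in\mathbb N$ and $\tau\in\mathbb R$, and is solvable iff $\tau\in\bigcup\mathcal J_t$. In particular, every effectively open set is a solvability domain.*

**Proof.** Apply Corollary 1 to

$$\mathbf W=\{(t,\gamma,\gamma'):[\gamma,\gamma']\in\mathcal J_t\}\subseteq\mathbb Z\times\mathcal O_F^2\cong\mathbb Z^{1+2d},$$

adding the constraints $x_1=t$, $\gamma\le\tau$ and $-\gamma'\le-\tau$. The last assertion follows from the density of $\mathcal O_F$. □

We can now prove the main result. Its last step codes trees by nested intervals, a classical device that goes back to Hurewicz (see [6, Section 27]).

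**Theorem 10 (Complexity of stable solvability).** *Fix $F$ and $L$, and consider stable solvability of problems (1) over $F$ in a given direction (2).*

(i) *If $d\le2$ and only $\mathbf b$ is perturbed, the property is decidable.*

(ii) *If $L=1$, the property is $\Sigma^0_2$.*

(iii) *If $d\ge3$ and $L\ge2$, the property is $\Pi^1_1$-complete, and hence not arithmetical. Hardness holds for one fixed family (21), with input $t$, that is feasible for all $\tau$ and solvable at $\tau=0$.*

**Proof.** In case (i), $\tau$ does not multiply a variable, so Theorem A.4 applies. In case (ii), the property says that for some $j$ there is no $|\tau|<1/j$ at which the problem is not solvable. This is $\Sigma^0_2$ by Theorem 8.

In case (iii), solvability at $\tau$ is arithmetical in $\tau$, and $\Pi^1_1$ is closed under integer quantifiers. Hence the property is $\Pi^1_1$.

For hardness, take the trees $T_t$ of Theorem A.5. Let $T_t^*$ consist of the empty sequence and all sequences $(j,\mathbf s)$ with $j\in\mathbb N$ and $\mathbf s\in T_t$.

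Fix $\rho\in\mathcal O_F\cap(0,1)$. We attach a closed interval $I_{\mathbf s}$ to every finite sequence $\mathbf s$ over $\mathbb N$, starting with $I_\emptyset=[0,1]$. If $I_{\mathbf s}=[\gamma,\gamma']$, put $\gamma_i=\gamma+\rho^i(\gamma'-\gamma)$. The *children* of $I_{\mathbf s}$ are

$$I_{(\mathbf s,j)}=[\gamma_{2j+2},\gamma_{2j+1}],\qquad j\in\mathbb N,$$

and its *gaps* are the intervals $[\gamma_{2j+1},\gamma_{2j}]$. All endpoints lie in $\mathcal O_F$. The children are pairwise disjoint and lie in the interior of $I_{\mathbf s}$. The gaps and the interiors of the children partition $(\gamma,\gamma']$.

Let $\mathcal J_t$ consist of all gaps, all $I_{\mathbf s}$ with $\mathbf s\notin T_t^*$, and all $[i,i+1]$ with $i\in\mathbb Z\setminus\{0\}$. These families are uniformly r.e., and each covers $0$.

Suppose that $\mathcal J_t$ does not cover $\tau$. Then $\tau$ is interior to $I_\emptyset$. Whenever $\tau$ is interior to $I_{\mathbf s}$, it is interior to one of its children, and the index of that child belongs to $T_t^*$. Hence $T_t$ has an infinite branch.

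Conversely, suppose that $T_t$ has an infinite branch. For each $j$, the tree $T_t^*$ has an infinite branch starting with $j$. The intervals along it have a common point $\tau_j\in(0,\rho^{2j+1}]$, which is interior to all of them. Every $I_{\mathbf s}$ containing $\tau_j$ belongs to this branch, so $\tau_j$ lies in no gap and in no other member of $\mathcal J_t$.

Now apply Theorem 9. If $T_t$ has no infinite branch, problem (21) is solvable for every $\tau$. Otherwise it is solvable at $0$ and unbounded at the points $\tau_j\to0$. Theorem A.5 completes the proof. □

**Remark 2.** All the problems in this family have the same cones $\mathbf K$ and $\mathbf G$. The radius of solvability in the given direction is either $0$ or $\infty$, and no arithmetical condition on $t$ separates the two cases.

### 5.3. Stable and unstable unboundedness

For continuous problems, the two kinds of stability have equally simple conditions [8]. For integer problems, their directional versions have different complexities.

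**Theorem 11.** *If $d\ge3$ and $L\ge2$, stable unboundedness of problems (1) over $F$ in a given direction (2) is $\Sigma^0_2$-complete.*

**Proof.** Membership follows from Theorem 8, applied to the property "not unbounded". For hardness, let $W_t$ be the $t$-th r.e. subset of $\mathbb N$, and take $\rho$ as above. Apply Theorem 9 to $\mathcal J_t=\{[\rho^{j+1},\rho^j]:j\in W_t\}$. The problem is unbounded for all $\tau$ near $0$ iff $W_t$ is finite, and Theorem A.5 applies. □

### 5.4. Problems with integer input data

Irrational coefficients need not be present in the input, because the uncertainty can supply them.

**Theorem 12.** *Consider mixed-integer linear problems with two criteria having integer coefficients, in which the entries of $\mathbf A$ and $\mathbf b$ are affine functions, with integer coefficients, of two real parameters $\tau,\tau'$. It is $\Pi^1_1$-hard to determine whether such a problem is solvable for all $(\tau,\tau')$ near $(0,0)$.*

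**Proof.** Take a real cubic field $F$ and the family of Theorem 10(iii) with $L=2$. By adding a variable constrained to equal $1$, we may assume that $\mathbf b^0,\mathbf b^1,\mathbf b'$ are integer.

Choose a generator $\theta\in(0,1)$ of $F$ whose other conjugates have modulus greater than $1$. The fractional part of a large integer multiple of any generator will do. Let $\chi$ be the minimal polynomial of $\theta$. Write $\mathbf A=\mathbf A(\theta)$ and $\mathbf C=\mathbf C(\theta)$, with rational polynomial entries of degree at most $2$.

Introduce continuous variables $f_1,f_2,s,\omega,\omega'$, and let $\mathbf e$ denote a vector of ones. For a real number $\vartheta$, maximize $\mathbf f=(f_1,f_2)$ subject to

$$\mathbf A(\vartheta)\mathbf x\le\mathbf b^0+t\mathbf b^1+\tau\mathbf b'+s\mathbf e,\qquad\mathbf f\le\mathbf C(\vartheta)\mathbf x+s\mathbf e,\qquad f_1+f_2\le0,$$

$$s\le\chi(\vartheta)\omega+(\vartheta^2-1)\omega',\qquad\omega'\ge0.$$

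We now eliminate $\vartheta$. For each variable $v$ among $\omega,\omega'$ and the coordinates of $\mathbf x$, introduce continuous variables $v^{(0)},\dots,v^{(3)}$ with

$$v^{(0)}=v,\qquad\tau v^{(i+1)}=\tau'v^{(i)}\quad(i=0,1,2).$$

Replace each product $\vartheta^iv$ by $v^{(i)}$, and clear denominators. The resulting problem has the required form. For $\tau\ne0$ it is equivalent to the preceding problem with $\vartheta=\tau'/\tau$. There are three cases.

(a) Let $\tau\ne0$ and $\vartheta\ne\theta$. Then $\chi(\vartheta)\ne0$ or $|\vartheta|>1$, so $s$ can be arbitrarily large. Hence $\mathbf f=\mathbf 0$ is attainable, and it is efficient because $f_1+f_2\le0$.

(b) Let $\tau=0$. Set all the variables $v^{(i)}$ to zero except $\omega^{(3)}$, which is unrestricted. Again $s$ can be arbitrarily large, and the problem is solvable.

(c) Let $\tau\ne0$ and $\vartheta=\theta$. Then $s\le0$, and $s=0$ is allowed. The sum of the original criteria is nonpositive by Theorem 5. Thus the attainable $\mathbf f$ are exactly those with $\mathbf f\le\mathbf{Cx}$ for some feasible point $\mathbf x$ of (21). The problem is solvable iff (21) is solvable at $\tau$.

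Consequently, the problem is solvable for all small $(\tau,\tau')$ iff $T_t$ has no infinite branch. □

## 6. Conclusions

For integer linear problems over a real number field, solvability has an effective necessary and sufficient condition exactly when there is one criterion or the field has degree at most two. In every other case, Pareto sets project onto arbitrary r.e. sets. Stable unboundedness in a prescribed direction is then $\Sigma^0_2$-complete, and stable solvability in a prescribed direction is $\Pi^1_1$-complete. An exact and effective extension of the conditions of [8] to integer variables must therefore restrict the feasible domains, the data or the perturbations.

Our constructions use many variables, and we have not tried to minimize their number. We have also not determined whether one parameter suffices in Theorem 12.

## Appendix A

The following published results are used in the proofs.

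**Theorem A.1** (Minkowski; see [11]). *Let $f_1,\dots,f_n$ be real linear forms on $\mathbb R^n$ with determinant $\Delta\ne0$. If $s_i>0$ and $\prod_is_i>|\Delta|$, then some $\mathbf x\in\mathbb Z^n\setminus\{\mathbf 0\}$ satisfies $|f_i(\mathbf x)|\le s_i$ for all $i$.*

**Theorem A.2** (Dirichlet; see [11]). *The quotient of the group $\{z\in F\otimes\mathbb R:|\prod_a\sigma_az|=1\}$ by the group of units of $\mathcal O_F$ is compact.*

**Theorem A.3** (Davis, Putnam, Robinson, Matiyasevich; see [9]). *Every r.e. subset of $\mathbb Z^p$ is a coordinate projection of the set of integer zeros of a polynomial with integer coefficients.*

**Theorem A.4** (Hieronymi [3]). *If $\theta$ is a real quadratic irrational, the first-order theory of $(\mathbb R,<,+,\mathbb Z,x\mapsto\theta x)$ is decidable.*

A *tree* is a set of finite sequences over $\mathbb N$ that is closed under taking initial segments.

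**Theorem A.5** (see [12]). *There is a uniformly decidable sequence of trees $T_t$ such that $\{t:T_t\text{ has no infinite branch}\}$ is $\Pi^1_1$-complete. No $\Pi^1_1$-hard set is arithmetical. The set of indices of finite r.e. sets is $\Sigma^0_2$-complete.*
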